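\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,latexsym,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Improved Approximation Algorithms for\\ Perfect Fair-Triangle Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the {\em perfect fair-triangle packing} problem (PFTP).
An instance is a complete graph on $3n$ red and blue vertices with nonnegative edge weights, with at least $n$ vertices of each color.
The task is to cover the vertices by $n$ disjoint triangles, none of them monochromatic, of maximum total weight.
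Gong, Chen, and Mumey introduced PFTP and gave a randomized $O(n^4)$-time algorithm with expected ratio $\frac{16}{47}-\epsilon \approx 0.340$.

We give two deterministic algorithms.
The first has ratio $\frac 12$ and takes $O(n^3)$ time.
The second has ratio $0.71-\epsilon$ and takes polynomial time, of very large degree, for every fixed $\epsilon>0$.
Its ratio also exceeds the bound $\frac 23-\epsilon$ that weighted $3$-set packing provides in the special case of exactly $n$ red vertices.
The second algorithm is a local search over triangles and single edges, guided by guessed quotas for the different kinds of triangles.
\\\\
\textbf{Keywords: } Triangle packing; fairness; approximation algorithms; local search
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Model and motivation}

Suppose that $3n$ people are to be divided into teams of three, and that each pair of people produces a known nonnegative benefit when placed on the same team.
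Maximizing the total benefit is the {\em maximum-weight triangle packing} problem (MWTP).
If the people come from two groups, red and blue, one may also require each team to represent both groups, in the spirit of fair clustering~\cite{CKL17}.
Gong, Chen, and Mumey~\cite{GCM26} call such a team a {\em fair triangle}, and call the resulting problem {\em perfect fair-triangle packing} (PFTP).

Let $r$ be the number of red people, where red is the smaller group.
A solution exists precisely when $r\ge n$.
Although fairness is a condition on individual triangles, it has a global consequence:
every solution has exactly $r-n$ triangles with two red vertices and exactly $2n-r$ triangles with two blue vertices.
An algorithm that selects heavy triangles must therefore respect two budgets.
We show how to do so within a local search.

\subsection{Related work}\label{sec:related}

All approximation ratios below are written as numbers at most $1$, and $\epsilon>0$ is an arbitrary constant.

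\noindent
{\bf Perfect fair-triangle packing (PFTP): }
Gong {\em et al.}~\cite{GCM26} proved NP-hardness, already for $r=n$.
They obtained ratio $\frac 13$ deterministically in $O(n^3)$ time, and expected ratio $\frac{16}{47}-\epsilon$ in $O(n^4)$ time.
We know of no better earlier bound for general $r$.

\noindent
{\bf Maximum-weight triangle packing (MWTP): }
Hassin and Rubinstein~\cite{HR06} obtained expected ratio $0.518-\epsilon$ by cutting and reconnecting the cycles of a maximum-weight cycle cover.
Chen {\em et al.}~\cite{CTW09} raised the ratio to $0.523-\epsilon$, and van Zuylen~\cite{Zuy13} removed the randomization.
Better ratios have since come from set packing.

\noindent
{\bf Weighted $3$-set packing (W$3$SP): }
Here one seeks a heaviest disjoint subfamily of a family of weighted sets of size at most three.
Arkin and Hassin~\cite{AH98} analyzed local search on the given weights.
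Berman~\cite{Ber00} proposed searching on squared weights, and Berman and Krysta~\cite{BK03} considered other powers.
Larger exchanges led to the ratios $1/1.786$ of Thiery and Ward~\cite{TW23} and $1/\sqrt3-\epsilon$ of Thiery~\cite{Thi23}.
Tong and Xu~\cite{TX26} reached $1/1.6908$ by adding a second phase.
Most recently, Wang, Yu, and Yu~\cite{WYY26} reached $\frac 23-\epsilon$.
Their analysis is the closest predecessor of ours.

\noindent
{\bf Relationship between PFTP and W$3$SP: }
When $r=n$, only one kind of fair triangle can be used, and PFTP reduces to W$3$SP~\cite{GCM26}.
Hence~\cite{WYY26} gives ratio $\frac 23-\epsilon$ in this case.
As shown in~\cite{GCM26}, the reduction fails for general $r$, because a family of disjoint fair triangles may exceed one of the two budgets.
Gong {\em et al.} suggested that W$3$SP algorithms might nevertheless help with PFTP.

\subsection{Our results and approaches}

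We give two algorithms. Both apply to all nonnegative weights and to the whole range $n\le r\le \frac 32n$.
\begin{itemize}
\parskip=0pt
\item[1.] {\sc CycleCut} is deterministic, has ratio $\frac 12$, and takes $O(n^3)$ time (Theorem~\ref{thm:half}).
\item[2.] {\sc QuotaSearch} is deterministic, has ratio $0.71-\epsilon$, and takes polynomial time for every fixed $\epsilon>0$ (Theorem~\ref{thm:main}).
\end{itemize}
The first improves both the ratio and the running time of the main theorem of~\cite{GCM26}.
The second more than doubles that ratio, and also improves on $\frac 23-\epsilon$ when $r=n$.
The exponent in its running time is enormous, so it is of theoretical interest only.

{\sc CycleCut} follows the cycle-cover approach to MWTP~\cite{HR06}.
It uses a cover in which no two monochromatic edges meet.
Joining the cycles may create one pair of adjacent monochromatic edges, but two of the three ways of cutting the result into triples avoid this pair, and these two suffice.

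{\sc QuotaSearch} groups the fair triangles into $O(\log n)$ classes by their colors and rounded edge weights.
It guesses how many triangles of each class an optimal solution contains, using the enumeration technique of Chekuri and Khanna~\cite{CK05}.
For a class with quota $m$, it aims at $0.565m$ whole triangles and, for each of the three sides, $0.145m$ single edges.
These are $m$ objects in total, so the budgets are respected, and they carry a $0.71$ fraction of the weight of the class.
The search approaches all targets at once by decreasing a weighted sum of squared deficits, a device familiar from approachability~\cite{Bla56}.
When a new triangle takes one vertex of an old triangle, the opposite side of the old triangle is kept.
This is how single edges arise.

To analyze a local optimum, we put prices on the vertices.
The recursion that defines them, its justification by level sets, and the averaging over its depth are those of Wang {\em et al.}~\cite{WYY26};
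we extend them to objects that can be partly destroyed.
We then turn prices into charges through a concave power, as is also done in~\cite{WYY26}.
The new ingredients are the use of quotas, which converts a charging inequality into a guarantee for all classes together,
and a bound on the charge of a triangle that accounts for its surviving sides (Lemma~\ref{lem:triangle}).

Sections~\ref{sec:def} and~\ref{sec:problem} fix the terminology and state the problem.
Sections~\ref{sec:simple} and~\ref{sec:main} contain the two algorithms, and Section~\ref{sec:conclude} lists open questions.

\section{Basic definitions}\label{sec:def}

Graphs are simple and undirected, and edge weights are nonnegative rational numbers.
For a subgraph or a collection of disjoint subgraphs $\mc{K}$, we write $V(\mc{K})$ for its vertex set and $w(\mc{K})$ for its total edge weight.
A {\em $2$-factor} is a spanning subgraph in which all degrees equal $2$.

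Let every vertex be red or blue.
An edge is {\em monochromatic} if its endpoints have the same color, and {\em bichromatic} otherwise.
A triangle is {\em fair} if both colors occur on it.
The color that occurs twice is its {\em dominant color}, and the triangle is {\em red-dominant} or {\em blue-dominant} accordingly.
A {\em fair-triangle packing} is a collection of vertex-disjoint fair triangles; it is {\em perfect} if it covers all vertices.

We write $x_+=\max\{x,0\}$.
The indicator vectors of a vertex set $U$ and of a vertex $v$ are $\one_U$ and $\one_v$.
Throughout,
\[
\varphi(x)=x^{3/4}\qquad (x\ge0).
\]
This function is increasing, concave, subadditive, and multiplicative.

\section{The perfect fair-triangle packing problem (PFTP)}\label{sec:problem}

\begin{problem}
{\em \cite{GCM26}}
The input of PFTP is an edge-weighted complete graph $G=(V,E)$ on $3n$ vertices, of which $r$ are red and the others blue, with $n\le r\le\frac 32n$.
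The output is a perfect fair-triangle packing of maximum weight.
\end{problem}

\begin{notation}
We fix an instance $G$ and an optimal solution $\mc{T}^*$, and put $\OPT=w(\mc{T}^*)$.
\end{notation}

Counting red vertices shows that $\mc{T}^*$ has $r-n$ red-dominant and $2n-r$ blue-dominant triangles.
Conversely, every partial solution within these budgets can be completed.

\begin{lemma}\label{lem:complete}
Suppose that we are given disjoint vertex sets, each contained in a specified fair triangle.
The specified triangles may overlap.
If at most $r-n$ of them are red-dominant and at most $2n-r$ are blue-dominant, counted with multiplicity,
then in $O(n)$ time we can find a perfect fair-triangle packing in which each given set lies within a triangle.
\end{lemma}
\begin{proof}
Prepare $r-n$ boxes with two red places and one blue place, and $2n-r$ boxes with one red place and two blue places.
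Put each given set into its own box of the kind indicated by its triangle.
There are $r$ red places and $3n-r$ blue places in all, so the other vertices fill the empty places exactly.
\end{proof}

\section{A simple $\frac 12$-approximation algorithm for PFTP}\label{sec:simple}

Call a path or a $2$-factor {\em fair} if no two of its monochromatic edges share a vertex.
In particular, $\mc{T}^*$ is a fair $2$-factor.
We use the following result of Gabow~\cite{Gab83}.
Given an edge-weighted graph on $p$ vertices and a prescribed degree in $\{1,2\}$ for each vertex,
a maximum-weight spanning subgraph with these degrees can be found in $O(p^3)$ time, provided one exists.

\begin{lemma}\label{lem:factor}
A maximum-weight fair $2$-factor of $G$ can be computed in $O(n^3)$ time.
\end{lemma}
\begin{proof}
For each $v\in V$, create vertices $v,v',v''$ with prescribed degrees $2,1,1$, and edges $\{v,v''\}$ and $\{v',v''\}$ of weight $0$.
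Represent a bichromatic edge $\{u,v\}$ of $G$ by $\{u,v\}$, and a monochromatic one by $\{u',v'\}$, keeping its weight.

In a subgraph with the prescribed degrees, $v''$ is joined to $v'$ or to $v$.
In the first case, the chosen edges of $G$ at $v$ are two bichromatic edges.
In the second case, they are one bichromatic edge and one monochromatic edge.
Thus these subgraphs correspond bijectively to the fair $2$-factors, with equal weights.
\end{proof}

Let $\mc{F}$ be a maximum-weight fair $2$-factor.
Its triangles are fair, and we keep them.
From every other cycle $C$ of $\mc{F}$ we remove a lightest edge, obtaining a fair path $P_C$ with at least three edges.

\begin{lemma}\label{lem:join}
If there is at least one path $P_C$, then in $O(n)$ time these paths can be joined into one cycle $\hat C$ that has at most one pair of consecutive monochromatic edges.
\end{lemma}
\begin{proof}
Call a fair path {\em mixed} if its endpoints differ in color.
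Call it {\em red-ended} if both endpoints are red and both end edges are bichromatic, and define {\em blue-ended} likewise.
Since $\mc{F}$ is fair, each $P_C$ is of one of these three kinds.

Two red-ended paths, joined end to end, form a red-ended path, because the new edge lies between two bichromatic edges.
So we can merge all red-ended paths into one, and similarly all blue-ended paths.
If both kinds occur, a bichromatic edge joins the two resulting paths into a mixed path.
Next, we merge all mixed paths into one by bichromatic edges.

We are left with at most one mixed path and at most one other path.
If only one path is left, closing it creates no pair of consecutive monochromatic edges.
If two are left, we join them into a cycle by two edges.
Exactly one of these is monochromatic, and its neighbor on the non-mixed path is bichromatic.
Hence at most one such pair arises.
\end{proof}

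The length of $\hat C$ is divisible by $3$, since the vertices outside it are covered by triangles.
Figure~\ref{fig:half} gives the algorithm.

\begin{figure}[htb]
\begin{center}
\framebox{
\begin{minipage}{5.5in}
Algorithm {\sc CycleCut}:\\
Input: An instance $G$ of PFTP;
\begin{itemize}
\parskip=0pt
\item[1.] Compute $\mc{F}$ by Lemma~\ref{lem:factor}. If all its cycles are triangles, return $\mc{F}$.
\item[2.] Compute $\hat C$ by Lemma~\ref{lem:join}.
Number its edges $e_1,e_2,\ldots$ cyclically, so that the pair of consecutive monochromatic edges, if any, is $e_1,e_2$.
\item[3.] For $i=1,2$, form $\mc{T}_i$ as follows. Remove from $\hat C$ all $e_j$ with $j\equiv i \pmod 3$,
close each remaining two-edge path into a triangle, and add the triangles of $\mc{F}$.
\item[4.] Return the heavier of $\mc{T}_1$ and $\mc{T}_2$.
\end{itemize}
\end{minipage}}
\end{center}
\caption{The $\frac 12$-approximation algorithm.}\label{fig:half}
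\end{figure}

\begin{theorem}\label{thm:half}
{\sc CycleCut} is deterministic, takes $O(n^3)$ time, and returns a perfect fair-triangle packing of weight at least $\frac 12\OPT$.
\end{theorem}
\begin{proof}
Step~1 dominates the running time, and $w(\mc{F})\ge\OPT$.
Suppose that the algorithm reaches Step~2.
No two-edge path in Step~3 contains both $e_1$ and $e_2$, so each contains a bichromatic edge.
Thus $\mc{T}_1$ and $\mc{T}_2$ are perfect fair-triangle packings.

Every edge $e_j$ lies in at least one of $\mc{T}_1,\mc{T}_2$, and in both if $3$ divides $j$.
Each $P_C$ contains three consecutive edges of $\hat C$, hence an edge that lies in both packings.
This edge is at least as heavy as the edge removed from $C$.
Therefore the edges of $P_C$ contribute at least $w(C)$ to $w(\mc{T}_1)+w(\mc{T}_2)$.
Summing over the cycles of $\mc{F}$ gives $w(\mc{T}_1)+w(\mc{T}_2)\ge w(\mc{F})\ge\OPT$.
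\end{proof}

\section{A deterministic $(0.71-\epsilon)$-approximation algorithm for PFTP}\label{sec:main}

Fix $\epsilon\in(0,1)$.
Sections~\ref{subsec:guess} and~\ref{subsec:search} describe the two parts of the algorithm.
Sections~\ref{subsec:prices}--\ref{subsec:deficit} analyze a local optimum, and Section~\ref{subsec:complete} puts the parts together.

\begin{notation}\label{nota:const}
Let
\[
\alpha=0.71,\qquad \beta=0.565,\qquad \gamma=10^{-4},\qquad L=6/\gamma,\qquad K=4^L .
\]
Note that $3(\alpha-\beta)=1-\beta$.
Choose, in this order, a number $\eta\le\epsilon/36$ such that $1/\eta$ is a positive integer,
a rational $\delta>0$ with $\varphi(10\delta)\le\gamma\eta/6$,
and a multiple $M$ of $200$ with $M\ge 3K/\delta$.
Put $C_0=2(1/\eta+1)^3$ and $N=10MC_0/\eta$.
All these constants depend only on $\epsilon$.
\end{notation}

\subsection{Guessing the quotas}\label{subsec:guess}

Fix a linear order on $V$.
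The {\em $i$th side} of a triangle is the edge opposite its $i$th vertex.
Let $T$ be a fair triangle of positive weight.
Its {\em scale} is the number $W=8^j$, $j\in\mathbb{Z}$, with $W/8<w(T)\le W$.
Its {\em class} $c$ consists of its dominant color, its scale $W_c=W$,
and the weights $w_{c,1},w_{c,2},w_{c,3}$ of its sides rounded down to multiples of $\eta W$.
There are at most $C_0$ classes of each scale.
With $w_c=w_{c,1}+w_{c,2}+w_{c,3}$, we have
\begin{equation}\label{eq:round}
(1-24\eta)\,w(T)\le w_c\le w(T)\le W_c<8w(T).
\end{equation}

\begin{definition}\label{def:guess}
A {\em guess} consists of a fair-triangle packing $\mc{T}_0$, a set $\mc{C}$ of classes,
and for each $c\in\mc{C}$ a {\em quota} $m_c$ that is a positive multiple of $M$, subject to two conditions.
\begin{itemize}
\parskip=0pt
\item[G1.] The number of red-dominant triangles in $\mc{T}_0$ plus the sum of the quotas of the red-dominant classes is at most $r-n$.
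The corresponding number for blue is at most $2n-r$.
\item[G2.] The scales of any two classes in $\mc{C}$ differ by a factor of at most $8n/\eta$.
\end{itemize}
The guess is {\em good} if $\mc{T}_0\subseteq\mc{T}^*$, the packing $\mc{T}^*\setminus\mc{T}_0$ has at least $m_c$ triangles of each class $c\in\mc{C}$, and
\begin{equation}\label{eq:good}
w(\mc{T}_0)+\sum_{c\in\mc{C}}m_cw_c\ge(1-27\eta)\OPT .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:guess}
In polynomial time we can compute a list of guesses that contains a good guess whenever $n>N$ and $\OPT>0$.
\end{lemma}
\begin{proof}
Enumerate the fair-triangle packings $\mc{T}_0$ with $N$ triangles and positive weight.
For each, let $w_0$ be the weight of its heaviest triangle, let $\mc{C}'$ be the set of classes with scale in $[\eta w_0/n,\,8w_0]$, and let $\ell=|\mc{C}'|=O(\log n)$.
Enumerate the numbers $Z=2^jw_0$ with $0\le j\le\log_2n$, and the nonnegative integer vectors $(k_c)_{c\in\mc{C}'}$ with sum at most $16\ell/\eta$.
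There are at most $2^{\ell+16\ell/\eta}=n^{O(1)}$ such vectors.
Let $m_c$ be the largest multiple of $M$ with $m_cW_c\le k_c\eta Z/\ell$, and let $\mc{C}=\{c\in\mc{C}' \mid m_c>0\}$.
Then G2 holds, and we list the result if G1 holds.

Now let $\mc{T}_0$ consist of the $N$ heaviest triangles of $\mc{T}^*$.
Since $w_0\le\OPT\le nw_0$, some $Z$ satisfies $Z\le\OPT<2Z$.
Let $o_c$ be the number of triangles of class $c$ in $\mc{T}^*\setminus\mc{T}_0$, and take $k_c=\lfloor o_cW_c\ell/(\eta Z)\rfloor$.
This vector is enumerated, because $\sum_c o_cW_c\le8\,\OPT<16Z$.
It gives $m_c\le o_c$, so G1 holds, and
\[
(o_c-m_c)W_c\le \eta Z/\ell+MW_c .
\]
The left side is zero if $o_c=0$.
Every triangle of $\mc{T}^*\setminus\mc{T}_0$ weighs at most $\OPT/N$, so $o_c>0$ implies $W_c<8\,\OPT/N$.
Summing a geometric series over the scales gives
\[
\sum_{c:\,o_c>0}MW_c\le MC_0\cdot\frac 87\cdot\frac{8\,\OPT}{N}\le\eta\,\OPT .
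\]
Hence $\sum_{c\in\mc{C}'}(o_c-m_c)w_c\le2\eta\,\OPT$.
The triangles of $\mc{T}^*\setminus\mc{T}_0$ that belong to no class of $\mc{C}'$ weigh at most $\eta w_0\le\eta\,\OPT$ together.
By~\eqref{eq:round}, rounding the others loses at most $24\eta\,\OPT$.
These three losses give~\eqref{eq:good}.
\end{proof}

\subsection{Computing a local optimum}\label{subsec:search}

Fix a guess, not necessarily good.

\begin{definition}
For $c\in\mc{C}$, a {\em $c$-triangle} is a fair triangle of class $c$ that avoids $V(\mc{T}_0)$.
A {\em $(c,i)$-edge} is the $i$th side of some $c$-triangle, labeled with $(c,i)$.
Both are called {\em pieces} of class $c$.
A {\em configuration} is a set of vertex-disjoint pieces.
\end{definition}

Let $\mc{A}$ be a configuration in which the number of $c$-triangles is $t_c$ and the number of $(c,i)$-edges is $e_{c,i}$.
Each class has four {\em counters}: the $0$th is $t_c$, and the $i$th is $t_c+e_{c,i}$ for $i=1,2,3$.
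Their {\em deficits} are
\[
x_{c,0}=\Bigl(\beta-\frac{t_c}{m_c}\Bigr)_+,\qquad
x_{c,i}=\Bigl(\alpha-\frac{t_c+e_{c,i}}{m_c}\Bigr)_+\quad(i=1,2,3),
\]
and we put $X_c=\sum_{i=0}^3x_{c,i}$.
We call $\mc{A}$ {\em trimmed} if, for every $c$, no counter of class $c$ exceeds $\alpha m_c$.
To {\em trim} $\mc{A}$, first delete $c$-triangles while $t_c>\alpha m_c$, and then delete $(c,i)$-edges while $t_c+e_{c,i}>\alpha m_c$.
Since $\alpha m_c$ is an integer, trimming changes no deficit.

\begin{lemma}\label{lem:output}
From a trimmed configuration we can compute, in polynomial time, a perfect fair-triangle packing of weight at least
$w(\mc{T}_0)+\sum_{c\in\mc{C}}(\alpha-X_c)m_cw_c$.
\end{lemma}
\begin{proof}
For each $c$, keep all $c$-triangles and, for each $i$, keep $\min\{e_{c,i},(\alpha-\beta)m_c\}$ of the $(c,i)$-edges.
Here $(\alpha-\beta)m_c$ is an integer.
If $t_c\le\beta m_c$, we keep at most $\beta m_c+3(\alpha-\beta)m_c=m_c$ pieces of class $c$.
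Otherwise we keep at most $t_c+3(\alpha m_c-t_c)\le m_c$.
By G1, Lemma~\ref{lem:complete} applies to the kept pieces together with $\mc{T}_0$.

The number of $i$th sides among the kept pieces of class $c$ is
\[
\min\{t_c+e_{c,i},\ t_c+(\alpha-\beta)m_c\}\ge(\alpha-X_c)m_c ,
\]
and each of them weighs at least $w_{c,i}$.
\end{proof}

We therefore want small deficits.
The search uses the following quantities, which depend on the current configuration:
\[
f_{c,i}=W_c^{4/3}(x_{c,i}+\delta)\quad(0\le i\le3),\qquad
F_c=\sum_{i=0}^3f_{c,i},\qquad
p_c=W_c^{4/3}(X_c-5\delta)_+ .
\]
They are rational because $W_c$ is a power of $8$.
The {\em profit} of a $c$-triangle $T$ is $p(T)=p_c$, and profits are added over sets or multisets of triangles.

Each piece of $\mc{A}$ has one {\em item} for each counter to which it contributes.
An item is a vertex set $I$ with a {\em value} $f(I)$.
The items of a $c$-triangle are its whole vertex set, of value $f_{c,0}$, and its three sides, of values $f_{c,1},f_{c,2},f_{c,3}$.
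The only item of a $(c,i)$-edge is its vertex set, of value $f_{c,i}$.
For a vector $z\in\mathbb{Z}_{\ge0}^V$, let
\[
\Lambda(z)=\sum_{\text{items }I}f(I)\max_{v\in I}z(v).
\]
The function $\Lambda$ is monotone and subadditive.
For $U\subseteq V$, the number $\Lambda(U):=\Lambda(\one_U)$ is the total value of the items that meet $U$.

\begin{definition}
A set $\mc{Y}$ of at most $K$ vertex-disjoint triangle pieces is {\em improving} for $\mc{A}$ if $p(\mc{Y})>\Lambda(V(\mc{Y}))$.
To {\em insert} $\mc{Y}$, replace each triangle of $\mc{A}$ having exactly one vertex in $V(\mc{Y})$ by the opposite side, with the corresponding label;
delete the other pieces that meet $V(\mc{Y})$; and add $\mc{Y}$.
\end{definition}

An insertion destroys exactly the items that meet $V(\mc{Y})$.
The search is shown in Figure~\ref{fig:search}.

\begin{figure}[htb]
\begin{center}
\framebox{
\begin{minipage}{5.5in}
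{\em Local search for one guess}:\\
Input: $G$ and a guess;
\begin{itemize}
\parskip=0pt
\item[1.] Set $\mc{A}=\emptyset$.
\item[2.] While some $\mc{Y}$ is improving for $\mc{A}$, insert $\mc{Y}$, trim $\mc{A}$, and recompute the values and profits.
\item[3.] Return the packing obtained from $\mc{A}$ by Lemma~\ref{lem:output}.
\end{itemize}
\end{minipage}}
\end{center}
\caption{Approaching the quotas by local search.}\label{fig:search}
\end{figure}

\begin{lemma}\label{lem:time}
For every guess, the algorithm in Figure~\ref{fig:search} takes polynomial time.
\end{lemma}
\begin{proof}
We may assume $\mc{C}\ne\emptyset$.
An iteration examines $n^{O(K)}$ sets.
To bound the number of iterations, consider
\[
\Phi=\frac12\sum_{c\in\mc{C}}m_cW_c^{4/3}\sum_{i=0}^3x_{c,i}^2 .
\]
As a function of the counters, $\Phi$ has partial derivative $-W_c^{4/3}x_{c,i}$ with respect to the $i$th counter of class $c$.

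Carry out an insertion by first removing the destroyed items one at a time, and then adding the new ones.
At most $3K$ pieces are affected and at most $K$ are added.
So each counter stays within $3K$ of its initial value, and each deficit stays within $3K/M\le\delta$ of its initial value.
In terms of the initial deficits, removing an item $I$ therefore raises $\Phi$ by at most $f(I)$,
and adding a $c$-triangle lowers $\Phi$ by at least $W_c^{4/3}(X_c-4\delta)_+$.
The latter amount is at least $p_c$, and equals $p_c+\delta W_c^{4/3}$ if $p_c>0$.
An improving set contains a triangle of positive profit.
Hence each iteration lowers $\Phi$ by at least $\delta\min_cW_c^{4/3}$.

By G1 we have $\sum_cm_c\le n$, so $0\le\Phi\le2n\max_cW_c^{4/3}$.
By G2 there are at most $(2n/\delta)(8n/\eta)^{4/3}$ iterations.
\end{proof}

\subsection{Prices at a local optimum}\label{subsec:prices}

\begin{notation}
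In Sections~\ref{subsec:prices}--\ref{subsec:deficit}, the guess is good and $\mc{A}$ is the final configuration in Figure~\ref{fig:search}.
Deficits, values, and profits refer to this $\mc{A}$.
Let $\mc{O}\subseteq\mc{T}^*\setminus\mc{T}_0$ consist of exactly $m_c$ triangles of each class $c\in\mc{C}$.
Let $A(v)$ be the vertex set of the piece of $\mc{A}$ containing $v$, or $\{v\}$ if there is no such piece.
\end{notation}

The next lemma adapts the computation-tree argument of~\cite[Section~5]{WYY26} to our setting, in which a piece may lose only some of its items.
Informally, $b_v$ is what the triangle of $\mc{O}$ through $v$ can bid for $v$, and $b_v+d_v$ is what $\mc{A}$ asks for releasing $v$.

\begin{lemma}\label{lem:prices}
There are numbers $b_v,d_v\ge0$ $(v\in V)$ with the following properties.
\begin{itemize}
\item[P1.] If $v\in U\subseteq A(v)$, then $d_v+\sum_{u\in U}b_u\le\Lambda(U)$.
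\item[P2.] With $\sigma(T)=\sum_{v\in V(T)}(b_v+d_v)-\max_{v\in V(T)}d_v$, we have
\[
\sum_{T\in\mc{O}}\varphi(\sigma(T))\ge\Bigl(1-\frac\gamma2\Bigr)\sum_{T\in\mc{O}}\varphi(p(T)).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For a multiset $\mu$ of triangles of $\mc{O}$, let $z_\mu(v)$ be the number of its members that contain $v$.
Let $\mc{Y}_j$ be the set of triangles of multiplicity at least $j$ in $\mu$.
Since $\mc{O}$ is a packing, $V(\mc{Y}_j)=\{v\mid z_\mu(v)\ge j\}$.
No set is improving for $\mc{A}$, so
\begin{equation}\label{eq:multi}
p(\mu)=\sum_{j\ge1}p(\mc{Y}_j)\le\sum_{j\ge1}\Lambda(V(\mc{Y}_j))=\Lambda(z_\mu)\qquad\text{whenever }|\mu|\le K .
\end{equation}

Put $b_v^0=0$ for all $v$, and $b_v^k=0$ for all $k$ if $v\notin V(\mc{O})$.
For $k\ge0$ define
\begin{align*}
s_v^k&=\min\Bigl\{\Lambda(U)-\sum_{u\in U\setminus\{v\}}b_u^k \Bigm| v\in U\subseteq A(v)\Bigr\},\\
b_v^{k+1}&=\bigl(p(T)-s_u^k-s_{u'}^k\bigr)_+\qquad\text{if $T\in\mc{O}$ and $V(T)=\{v,u,u'\}$}.
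\end{align*}
By induction, $b_v^k$ is nondecreasing and $s_v^k$ is nonincreasing in $k$.
Let $J_k=(4^k-1)/3$.
We claim the following for every $v$ and $k$.
\begin{itemize}
\item[(a$_k$)] If $b_v^k>0$, some multiset $\mu$ with $|\mu|\le J_k$ and $z_\mu(v)\ge1$ satisfies $b_v^k\le p(\mu)-\Lambda(z_\mu-\one_v)$.
\item[(b$_k$)] Some multiset $\nu$ with $|\nu|\le2J_k$ satisfies $s_v^k\ge\Lambda(z_\nu+\one_v)-p(\nu)$.
\end{itemize}
Statement (a$_0$) is vacuous.
Assume (a$_k$), and let $U$ attain the minimum defining $s_v^k$.
For each of the at most two vertices $u\in U\setminus\{v\}$ with $b_u^k>0$, take $\mu_u$ from (a$_k$), and let $\nu$ be the sum of these multisets.
Then $z_\nu+\one_v\le\one_U+\sum_u(z_{\mu_u}-\one_u)$, and hence
\[
\Lambda(z_\nu+\one_v)\le\Lambda(U)+\sum_u\bigl(p(\mu_u)-b_u^k\bigr)=s_v^k+p(\nu).
\]
This proves (b$_k$).
Next suppose that $b_v^{k+1}>0$, and let $T,u,u'$ be as in its definition.
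Take $\nu_u,\nu_{u'}$ from (b$_k$), and let $\mu=\{T\}+\nu_u+\nu_{u'}$.
Then $|\mu|\le1+4J_k=J_{k+1}$ and $z_\mu-\one_v=(z_{\nu_u}+\one_u)+(z_{\nu_{u'}}+\one_{u'})$.
Subadditivity of $\Lambda$ gives (a$_{k+1}$), and the claim follows.

Let $k\le L$, so that $3J_k\le K$.
By (b$_k$) and~\eqref{eq:multi}, $s_v^k\ge0$.
If $b_v^k>0$, then (a$_k$), (b$_k$), and~\eqref{eq:multi} give $s_v^k-b_v^k\ge\Lambda(z_{\mu+\nu})-p(\mu+\nu)\ge0$.
Thus $d_v^k:=s_v^k-b_v^k$ is always nonnegative.
By the definition of $s_v^k$, the numbers $b_v^k,d_v^k$ satisfy P1.

It remains to choose $k$.
Let $\sigma^k(T)$ be the value of $\sigma(T)$ for these numbers.
For $T\in\mc{O}$, put $\Delta^k(T)=\sum_{v\in V(T)}(b_v^{k+1}-b_v^k)$.
If $V(T)=\{v,u,u'\}$ and $v$ has the largest $d_v^k$, then
\[
\sigma^k(T)=b_v^k+s_u^k+s_{u'}^k\ge\bigl(p(T)-\Delta^k(T)\bigr)_+ .
\]
For $p(T)>0$, concavity gives $\varphi(\sigma^k(T))\ge\varphi(p(T))\,(1-\Delta^k(T)/p(T))$.
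Moreover, $\sum_{k=0}^{L-1}\Delta^k(T)=\sum_{v\in V(T)}b_v^L\le3p(T)$.
So the average of $\varphi(\sigma^k(T))$ over $k=0,\ldots,L-1$ is at least $(1-3/L)\varphi(p(T))$.
This is also true if $p(T)=0$.
Summing over $T$ and using $3/L=\gamma/2$, we see that some $k$ satisfies P2.
\end{proof}

\subsection{Three charging lemmas}\label{subsec:charge}

Let $\kappa=\varphi(2)/3=0.5605\ldots$, and define
\[
\psi(b,d)=\max_{k\in\{0,1,2\}}\bigl\{\varphi(b+kd)-k\kappa\,\varphi(d)\bigr\}\qquad(b,d\ge0).
\]
The {\em charge} of a vertex $v$ is $\psi(b_v,d_v)$, with $b_v,d_v$ from Lemma~\ref{lem:prices}.
The charge of a subgraph is the sum of the charges of its vertices.
We have $\psi\ge0$ and $\psi(\lambda b,\lambda d)=\varphi(\lambda)\psi(b,d)$ for $\lambda\ge0$.
We bound the charge of a triangle of $\mc{O}$ from below, and the charges of the pieces of $\mc{A}$ from above.

\begin{observation}\label{obs:end}
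Let $\rho\ge0$, and suppose that $a+\lambda x\ge0$ on $[0,D]$.
Then $\varphi(a+\lambda x)-\rho\,\varphi(x)$ attains its maximum over $[0,D]$ at an endpoint.
\end{observation}

Indeed, the function is nonincreasing if $\lambda\le0$.
If $\lambda>0$, its derivative has the sign of $\lambda(x/(a+\lambda x))^{1/4}-\rho$, which is nondecreasing in $x$.
Each of the three terms defining $\psi$ equals $\varphi(b)$ at $d=0$, so Observation~\ref{obs:end} implies that $\psi$ is nondecreasing in $d$.
We also use the value $\varphi(3)-\varphi(2)=0.5977\ldots$, which exceeds $\kappa$.

\begin{lemma}\label{lem:opt}
Every $T\in\mc{O}$ has charge at least $\varphi(\sigma(T))$.
\end{lemma}
\begin{proof}
Name the vertices $1,2,3$ so that $d_1\ge d_2\ge d_3$.
Then $\sigma(T)=b_1+b_2+b_3+d_2+d_3$.
If $d_2=0$, the claim follows from $\psi(b,d)\ge\varphi(b)$ and subadditivity.
Otherwise, by monotonicity, scaling, and symmetry, we may assume that $d_1=d_2=1$ and $b_1\ge b_2$.
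Put $z=d_3\in[0,1]$ and $B=b_1+b_2$.

Since $\varphi(2d)=3\kappa\varphi(d)$, the term $k=2$ and concavity give
\begin{equation}\label{eq:incr}
\psi(b,d)\ge\kappa\varphi(d)+\varphi(y+b)-\varphi(y)\qquad\text{for every }y\ge2d .
\end{equation}
Apply this to vertex $3$ with $y=B+1+z$.
It remains to show that
\[
\psi(b_1,1)+\psi(b_2,1)\ge\varphi(B+1+z)-\kappa\varphi(z).
\]
By Observation~\ref{obs:end}, we need only consider $z\in\{0,1\}$.

{\em Case 1:} $z=1$.
Add $\psi(b_1,1)\ge\varphi(b_1+2)-2\kappa$ to~\eqref{eq:incr} for vertex $2$ with $y=b_1+2$.

{\em Case 2:} $z=0$ and $b_1\ge1$.
Add $\psi(b_1,1)\ge\varphi(b_1+1)-\kappa$ to~\eqref{eq:incr} for vertex $2$ with $y=b_1+1$.

{\em Case 3:} $z=0$ and $b_1<1$.
By~\eqref{eq:incr} with $y=2$ and concavity, $\psi(b_i,1)\ge\kappa+(\varphi(3)-\varphi(2))b_i$ for $i=1,2$.
As $B<2$, the two charges sum to at least $1.12+0.59B\ge1.1+0.6B$.
The tangent to $\varphi$ at $(5/4)^4$ shows that $\varphi(y)\le0.6y+0.49$ for all $y\ge0$.
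Thus $\varphi(B+1)\le1.09+0.6B$, as required.
\end{proof}

For the upper bounds, suppose that $j$ vertices all have $d_v=D$ and that their numbers $b_v$ sum to $1-D$.
Choose the maximizing term of $\psi$ at each vertex and apply Jensen's inequality.
This shows that their total charge is at most
\begin{equation}\label{eq:common}
\max_{0\le k\le2j}Q_{j,k}(D),\qquad\text{where}\quad
Q_{j,k}(D)=j\,\varphi\Bigl(\frac{1+(k-1)D}{j}\Bigr)-k\kappa\,\varphi(D).
\end{equation}

\begin{lemma}\label{lem:edge}
Every $(c,i)$-edge of $\mc{A}$ has charge at most $2^{1/4}\varphi(f_{c,i})$.
\end{lemma}
\begin{proof}
Name the endpoints $1,2$ and scale so that $f_{c,i}=1$.
By P1, both $d_1$ and $d_2$ are at most $D:=1-b_1-b_2$.
By monotonicity we may raise them to $D$.
By~\eqref{eq:common} and Observation~\ref{obs:end}, it suffices to bound $Q_{2,k}(0)$ and $Q_{2,k}(1)$.
The former equals $2^{1/4}=1.189\ldots$.
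For $k=0,\ldots,4$, the latter is at most $0$, $0.63$, $0.88$, $1.03$, and $1.13$, respectively.
\end{proof}

For triangles, the bound improves as the sides carry a larger share of the value.

\begin{notation}
For $c\in\mc{C}$, let $q_c=(f_{c,1}+f_{c,2}+f_{c,3})/(3F_c)\in[0,\frac13]$.
For $q\in[0,\frac13]$, let
\[
g(q)=3\varphi\bigl(2-\tfrac52q\bigr)-2\varphi(2-3q),\qquad h(q)=2^{1/4}\varphi(q).
\]
\end{notation}

On this interval,
\begin{equation}\label{eq:ratio}
2-\tfrac52q\le\tfrac76(2-3q).
\end{equation}
Hence $\frac43g'(q)=6(2-3q)^{-1/4}-\frac{15}2(2-\frac52q)^{-1/4}<0$.
So $g$ decreases from $g(0)=1.681\ldots$ to $g(\frac13)=1.367\ldots$.

\begin{lemma}\label{lem:triangle}
Every $c$-triangle of $\mc{A}$ has charge at most $g(q_c)\,\varphi(F_c)$.
\end{lemma}
\begin{proof}
Name the vertices $1,2,3$ in their order, and scale so that $F_c=1$.
Put $s_i=b_i+d_i$, $B=b_1+b_2+b_3$, and $\theta=1-\frac32q_c\in[\frac12,1]$.
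Note that $g(q_c)=Q_{3,6}(\theta)$.
Vertex $i$ lies in every item of the triangle except the $i$th side, so P1 with $U=\{i\}$ gives $s_i\le1-f_{c,i}$.
Summing these inequalities, and also applying P1 with $U=\{1,2,3\}$, we obtain
\begin{equation}\label{eq:tri}
s_1+s_2+s_3\le1+2\theta,\qquad B+d_i\le1\quad(i=1,2,3).
\end{equation}
From now on we use only~\eqref{eq:tri}.
Keeping the $b_i$ fixed, raise the $d_i$ as long as~\eqref{eq:tri} permits.
This does not lower the charge, and it leads to one of two cases.

{\em Case 1:} all $d_i$ equal $D:=1-B$.
Then $s_1+s_2+s_3=1+2D$, so $D\le\theta$.
By~\eqref{eq:common} and Observation~\ref{obs:end}, it suffices to bound $Q_{3,k}(0)$ and $Q_{3,k}(\theta)$.
The former is $3^{1/4}<1.32<g(q_c)$.
The latter is a concave function of the real variable $k\in[0,6]$.
Since $1+5\theta\le7\theta$, its derivative at $k=6$ is
\[
\theta\,\varphi'\Bigl(\frac{1+5\theta}3\Bigr)-\kappa\varphi(\theta)
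\ge\Bigl(\frac34\Bigl(\frac37\Bigr)^{1/4}-\kappa\Bigr)\varphi(\theta)>(0.6-\kappa)\varphi(\theta)>0 .
\]
Hence $Q_{3,k}(\theta)\le Q_{3,6}(\theta)=g(q_c)$.

{\em Case 2:} $s_1+s_2+s_3=1+2\theta$.
Rename the vertices so that $d_1\ge d_2\ge d_3$.
By~\eqref{eq:tri}, $d_2+d_3\ge2\theta\ge1$.
Therefore $b_i\le B\le1-d_2\le d_3\le d_i$ for each $i$.
Whenever $b\le d$, concavity gives
\[
\varphi(b+d)-\varphi(b)\ge\varphi(b+2d)-\varphi(b+d)\ge\varphi(3d)-\varphi(2d)\ge\kappa\varphi(d),
\]
so $k=2$ attains the maximum in $\psi(b,d)$.
Thus the charge is $\sum_i\rho_i(d_i)$, where
\[
\rho_i(x)=\varphi(s_i+x)-2\kappa\varphi(x).
\]
By Jensen's inequality, $\sum_i\rho_i(\theta)\le Q_{3,6}(\theta)$.
So it suffices to prove $\sum_i\rho_i(d_i)\le\sum_i\rho_i(\theta)$.
Each $\rho_i$ is decreasing because $2\kappa>1$, and this settles the case $d_3\ge\theta$.

Otherwise let $\xi=\theta-d_3\in(0,\theta]$.
Then $d_1,d_2\ge\theta+\xi$.
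For $i\in\{1,2\}$ and $0<x\le d_i$, we have $s_i+x\ge2x$, and so
$-\rho_i'(x)\ge(2\kappa-2^{-1/4})\varphi'(x)=\frac\kappa2\varphi'(x)$.
Integrating and using concavity,
\[
\sum_{i=1}^2\bigl(\rho_i(\theta)-\rho_i(d_i)\bigr)\ge\kappa\bigl(\varphi(\theta+\xi)-\varphi(\theta)\bigr)
\ge\kappa(\varphi(2)-1)\,\frac\xi\theta\,\varphi(\theta)\ge0.38\,\frac\xi\theta\,\varphi(\theta).
\]
For $x>d_3$, we have $s_3+x\le3x$, and so
$-\rho_3'(x)\le(2\kappa-3^{-1/4})\varphi'(x)\le0.37\varphi'(x)$.
Hence
\[
\rho_3(d_3)-\rho_3(\theta)\le0.37\bigl(\varphi(\theta)-\varphi(\theta-\xi)\bigr)\le0.37\,\frac\xi\theta\,\varphi(\theta).
\]
The last two displays give the required inequality.
\end{proof}

\subsection{Bounding the deficits}\label{subsec:deficit}

The constants $\alpha$ and $\beta$ were chosen to satisfy the following inequality in one variable.

\begin{lemma}\label{lem:scalar}
For all $q\in[0,\frac13]$, we have $H(q):=\beta g(q)+(1-\beta)h(q)\le1-\gamma$.
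Moreover, $\alpha g(q)\le1-\gamma$ if $q\ge0.3$, and $3h(q)\le g(q)$ if $q\le\frac14$.
\end{lemma}
\begin{proof}
For $0<q\le\frac13$,
\[
-\tfrac{16}3H''(q)=\beta\Bigl[\tfrac{75}4\bigl(2-\tfrac52q\bigr)^{-5/4}-18(2-3q)^{-5/4}\Bigr]+(1-\beta)2^{1/4}q^{-5/4}.
\]
Since $\frac{75}4(\frac67)^{5/4}>15$ and $2-3q\ge1$, inequality~\eqref{eq:ratio} shows that the bracket is at least $-3$.
The last term is at least $0.435\cdot2^{1/4}\cdot3^{5/4}>2>3\beta$.
So $H$ is concave, and it lies below its tangent at $0.3$.

The following values have error less than $5\cdot10^{-6}$, as can be checked by taking fourth powers:
\[
\varphi(1.25)\approx1.18218,\quad\varphi(1.1)\approx1.07410,\quad\varphi(0.3)\approx0.40536,\quad2^{1/4}\approx1.18921 .
\]
They give $g(0.3)<1.4$, $H(0.3)<0.9998$, and
\[
H'(0.3)=\frac34\Bigl[\beta\Bigl(\frac{6\varphi(1.1)}{1.1}-6\varphi(1.25)\Bigr)+(1-\beta)\frac{2^{1/4}\varphi(0.3)}{0.3}\Bigr]\in(0,\,0.002).
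\]
Thus $H(q)\le0.9998+0.002/30<1-\gamma$.

If $q\ge0.3$, then $\alpha g(q)<0.71\cdot1.4=0.994$.
If $q\le\frac14$, then $3h(q)\le3\cdot2^{-5/4}<1.27<g(q)$.
\end{proof}

\begin{lemma}\label{lem:class}
For each $c\in\mc{C}$, the total charge $\Psi_c$ of the pieces of class $c$ in $\mc{A}$ satisfies
\[
\Psi_c\le(1-\gamma)\,m_c\varphi(F_c)+2\varphi(10\delta)\,m_cW_c .
\]
\end{lemma}
\begin{proof}
We omit the subscript $c$.
Put $\tau=t/m$ and $\bar x=(x_1+x_2+x_3)/3$.
Since $\mc{A}$ is trimmed, $\tau\le\alpha$ and $e_i/m=\alpha-\tau-x_i$.
A larger $x_i$ means a smaller $e_i$ and a larger $f_i$.
Chebyshev's sum inequality and Jensen's inequality therefore give
\[
\sum_{i=1}^3e_i\varphi(f_i)\le m(\alpha-\tau-\bar x)\sum_{i=1}^3\varphi(f_i)\le3m(\alpha-\tau-\bar x)\,\varphi(qF).
\]
By Lemmas~\ref{lem:edge} and~\ref{lem:triangle},
\[
\Psi\le R\cdot m\varphi(F),\qquad\text{where}\quad R=\tau g(q)+3(\alpha-\tau-\bar x)h(q).
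\]
Both $g$ and $3h$ are less than $2$, so $R\le2$.
If $X<6\delta$, then $F<10\delta W^{4/3}$, and hence $\Psi\le2\varphi(10\delta)mW$.
Assume now that $X\ge6\delta$.
We show that $R\le1-\gamma$, using Lemma~\ref{lem:scalar} and the identities
\[
\beta g(q)+3(\alpha-\beta)h(q)=H(q),\qquad q=\frac{\bar x+\delta}{x_0+3\bar x+4\delta}.
\]

{\em Case 1:} $\tau\ge\beta$.
Then $x_0=0$ and $\bar x\ge2\delta$, so $q\ge0.3$.
The upper bound $\tau g(q)+3(\alpha-\tau)h(q)$ on $R$ is linear in $\tau\in[\beta,\alpha]$.
Hence $R\le\max\{H(q),\alpha g(q)\}\le1-\gamma$.

{\em Case 2:} $\tau<\beta$ and $\bar x\ge x_0$.
Since $x_0=\beta-\tau$, we have $\alpha-\tau-\bar x\le\alpha-\beta$.
Hence $R\le H(q)\le1-\gamma$.

{\em Case 3:} $\tau<\beta$ and $\bar x<x_0$.
Then $q<\frac14$, so $g(q)\ge3h(q)$.
The expression $\tau g(q)+3(\alpha-\tau)h(q)$ does not decrease when $\tau$ is replaced by $\beta$.
Again $R\le H(q)\le1-\gamma$.
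\end{proof}

Up to small errors, the charge available in $\mc{A}$ falls short of the charge required by $\mc{O}$ by a fixed factor.
This is possible only if the deficits are small on average.

\begin{lemma}\label{lem:deficit}
$\sum_{c\in\mc{C}}m_cw_cX_c\le16\eta\,\OPT$.
\end{lemma}
\begin{proof}
Put $S=\sum_cm_c\varphi(F_c)$, $S'=\sum_cm_cW_c$, and $\zeta=\varphi(10\delta)$.
Since $F_c\le p_c+9\delta W_c^{4/3}$, subadditivity gives $\varphi(p_c)\ge\varphi(F_c)-\zeta W_c$.
Charges are nonnegative, so Lemma~\ref{lem:opt} and P2 yield
\[
\sum_{v\in V}\psi(b_v,d_v)\ge\Bigl(1-\frac\gamma2\Bigr)\sum_cm_c\varphi(p_c)\ge\Bigl(1-\frac\gamma2\Bigr)S-\zeta S'.
\]
By P1, a vertex outside $V(\mc{A})$ has $b_v=d_v=0$, and so has charge $0$.
Lemma~\ref{lem:class} therefore yields
\[
\sum_{v\in V}\psi(b_v,d_v)=\sum_c\Psi_c\le(1-\gamma)S+2\zeta S'.
\]
Together these give $S\le6\zeta S'/\gamma\le\eta S'$.
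By~\eqref{eq:round}, $S'\le8w(\mc{O})\le8\,\OPT$.
Finally, $X_c<3$ implies $X_c\le2\varphi(X_c)$, and so $w_cX_c\le2W_c\varphi(X_c)\le2\varphi(F_c)$.
The sum in the lemma is thus at most $2S\le16\eta\,\OPT$.
\end{proof}

\subsection{The complete algorithm}\label{subsec:complete}

If $n\le N$, {\sc QuotaSearch} solves the instance by exhaustive search.
Otherwise it runs the algorithm in Figure~\ref{fig:search} for every guess listed by Lemma~\ref{lem:guess}, and returns the heaviest packing found.
If the list is empty, then $\OPT=0$, and it returns any perfect fair-triangle packing.

\begin{theorem}\label{thm:main}
For every fixed $\epsilon>0$, {\sc QuotaSearch} is a deterministic polynomial-time algorithm that, on every instance of PFTP,
returns a perfect fair-triangle packing of weight at least $(0.71-\epsilon)\OPT$.
\end{theorem}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:output}, and the time bound from Lemmas~\ref{lem:guess} and~\ref{lem:time}.
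For the ratio, we may assume that $n>N$ and $\OPT>0$, so that a good guess is tried.
Let $\mc{T}$ be the packing obtained for it.
By Lemma~\ref{lem:output}, inequality~\eqref{eq:good}, and Lemma~\ref{lem:deficit},
\begin{align*}
w(\mc{T})&\ge w(\mc{T}_0)+\alpha\sum_{c\in\mc{C}}m_cw_c-\sum_{c\in\mc{C}}m_cw_cX_c\\
&\ge\alpha(1-27\eta)\OPT-16\eta\,\OPT\\
&\ge(\alpha-36\eta)\OPT\ \ge\ (0.71-\epsilon)\OPT .
\end{align*}
The returned packing is at least as heavy as $\mc{T}$.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

PFTP can be approximated deterministically within $\frac12$ in cubic time, and within $0.71-\epsilon$ in polynomial time for fixed $\epsilon>0$.
We do not claim that either analysis is tight.

Three questions remain.
First, {\sc QuotaSearch} relies on very large exchanges and on enumerating quotas.
Can a ratio above $\frac23$ be achieved for PFTP with a small exponent?
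Second, our analysis gives no credit for the two edges that are added when a single edge is completed to a triangle.
Choosing the third vertex carefully might improve the ratio.
Third, the colors enter {\sc QuotaSearch} only through the definition of the classes and the completion step.
Quotas may therefore also be useful for the fair cycle and path packing problems proposed in~\cite{GCM26}, although new charging inequalities would be needed.

\appendix

\section{A table of notation for Section~\ref{sec:main}}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline
$\mc{T}_0$ & The triangles fixed by the guess\\
\hline
$W_c,\ w_c,\ m_c$ & Scale, rounded weight, and quota of class $c$\\
\hline
$\mc{A}$ & The configuration maintained by the local search\\
\hline
$\mc{O}$ & A part of $\mc{T}^*\setminus\mc{T}_0$ that meets the quotas exactly\\
\hline
$t_c,\ e_{c,i}$ & Numbers of $c$-triangles and $(c,i)$-edges in $\mc{A}$\\
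\hline
$x_{c,i},\ X_c$ & The four deficits of class $c$, and their sum\\
\hline
$f_{c,i},\ F_c$ & The four item values of class $c$, and their sum\\
\hline
$q_c$ & Average value of a side of a $c$-triangle, divided by $F_c$\\
\hline
$p_c$ & Profit of a $c$-triangle\\
\hline
$\Lambda(U)$ & Total value of the items that meet $U$\\
\hline
$b_v,\ d_v$ & The prices from Lemma~\ref{lem:prices}\\
\hline
$\psi(b_v,d_v)$ & The charge of vertex $v$\\
\hline
\end{tabular}
\end{center}

\end{document}
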